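# Steering the Central Path by Redundant Bounds Is Undecidable on High-Dimensional Klee-Minty Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nematollahi and Terlaky bent the central path of the Klee-Minty $n$-cube along the simplex path by repeating a redundant lower bound on each variable a suitable number of times. We ask whether one can tell, for a prescribed region, if some choice of these repetition numbers sends the central path through it. In high dimension one cannot. There is an absolute constant $n_0$ such that, for every fixed $n\ge n_0$, every rational squashing factor $0<\tau<\frac12$ and all rational distances of the bounds, the question is undecidable for open rational polyhedra. Hence no computable function of the size of a reachable polyhedron bounds the number of redundant constraints needed to reach it. With a budget on that number, written in binary, the question is NP-complete for every fixed $n\ge 60$. It becomes decidable if the cube is not squashed, if real weights replace the repetition numbers, if the facets may be repeated too, or if the closure of the polyhedron lies in the interior of the cube.

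**Key words:** Linear programming, Klee-Minty example, central path, redundant constraints, undecidability, Hilbert's tenth problem.

## 1 Introduction

The squashed cube of Klee and Minty [12] leads the simplex method through all of its $2^n$ vertices. The path of the simplex method was later shown to be hard to predict as well as long. Disser and Skutella [9] proved that natural questions about this path are NP-hard. Adler, Papadimitriou and Rubinstein [1] obtained PSPACE-completeness for a specially designed pivot rule, and Fearnley and Savani [10] did so for Dantzig's rule.

For *interior point methods* the corresponding object is the *central path*. It can be highly contorted even when there are few inequalities, provided that the coefficients are very large [2, 3]. It also depends on how the feasible region is described, since every inequality, redundant or not, contributes to the logarithmic barrier. Caron, Greenberg and Holder [4] studied how the analytic center moves when inequalities are repeated.

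Deza, Nematollahi, Peyghami and Terlaky [6] used this dependence to make the central path pass near every vertex of the Klee-Minty cube. Their redundant constraints were parallel to facets, and their number was reduced in [7, 8]. Nematollahi and Terlaky [18] then showed that redundant bounds on the variables suffice. They repeat the bound $x_k\ge -d_k$ exactly $h_k$ times and need $O(n2^{2n})$ inequalities in total. In [19] they gave a construction with all the distances $d_k$ equal to zero. The repetition-vector $h$ of [18] is found by solving a triangular linear system and rounding. That system is a sufficient condition for one particular itinerary.

In this paper we consider the general design problem for the construction of [18]: *given an open polyhedron, is there a repetition-vector whose central path passes through it?* We have not found this question in the literature. We prove that no algorithm answers it, even when the cube and the distances are fixed. This holds in every sufficiently large dimension, for every rational $0<\tau<\frac12$ and every rational $d\ge0$. It also holds for the parameters of [18], with polyhedra defined over $\mathbb Q(\sqrt\tau)$. The underlying result is a universality property: in sufficiently large dimension, any given recursively enumerable set is a linear image of the set of repetition-vectors that send the central path through one polyhedron.

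The proof rests on the negative solution of Hilbert's tenth problem [5, 15]. The closest earlier result that we know is Jeroslow's theorem [11] that integer programming with quadratic constraints is undecidable. There the nonlinear constraints are part of the input. Here the input consists of linear inequalities in fixed dimension, a setting in which ordinary integer programming is solvable in polynomial time [13]. Both integrality and multiplication must therefore come from the central path itself.

We obtain multiplication from a second-order Taylor term at a very small scale. This idea is known from hardness proofs for the existential theory of the reals; see Miltzow and Schmiermann [17]. In our setting the scale cannot be chosen in advance, because the integer unknowns have no a priori bound. The polyhedron has to enforce a scale that is small enough for whichever solution it is testing.

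Section 2 sets up the problem and states the results as propositions, and Section 3 contains the proofs.

## 2 Notations and the Main Results

Fix a dimension $n$, a squashing factor $0<\tau<\frac12$, and a distance-vector $d\in\mathbb R^n$ with $d\ge 0$. Let $\mathbb K$ be the field generated by $\tau,d_1,\dots,d_n$. With $x_0=0$, put
$$s_k=x_k-\tau x_{k-1},\qquad \bar s_k=1-x_k-\tau x_{k-1},\qquad \tilde s_k=d_k+x_k,\qquad k=1,\dots,n.$$
The Klee-Minty cube $\mathcal C$ is given by the inequalities $s_k\ge0$ and $\bar s_k\ge 0$. For a repetition-vector $h$ of nonnegative integers, the problem $\mathcal C^h_\tau$ of [18] is
$$\begin{array}{lll}\min & x_n&\\ \text{subject to}& s_k\ge0,\ \ \bar s_k\ge 0 &\text{for }k=1,\dots,n,\\ &\tilde s_k\ge 0&\text{repeated }h_k\text{ times, for }k=1,\dots,n.\end{array}$$
It has $N=2n+\sum_k h_k$ inequalities. Its central path $\mathcal P^h$ consists of the maximizers, for $\mu>0$, of the strictly concave functions
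$$-\frac{x_n}{\mu}+\sum_{k=1}^n\left(\ln s_k+\ln\bar s_k+h_k\ln\tilde s_k\right).$$

A *target* is the solution set of finitely many strict linear inequalities in $x$. We call a target $U$ *reachable* if $\mathcal P^h\cap U\neq\emptyset$ for some $h$. In that case $N(U)$ denotes the least possible value of $N$.

On the interior of $\mathcal C$ define
$$H_k(x)=\tilde s_k\left(\frac1{\bar s_k}-\frac1{s_k}+\frac{\tau}{s_{k+1}}+\frac{\tau}{\bar s_{k+1}}\right),\qquad k=1,\dots,n, \tag{1}$$
where the last two terms are omitted for $k=n$. Because the redundant constraints are parallel to the coordinate planes, $H_k$ involves only three consecutive coordinates. Our construction depends on this locality.

**Proposition 2.1.** *An interior point $x$ of $\mathcal C$ lies on $\mathcal P^h$ if and only if $H_k(x)=h_k$ for $k<n$ and $H_n(x)<h_n$. Hence $x$ lies on some central path if and only if $H_1(x),\dots,H_{n-1}(x)$ are nonnegative integers.*

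*Proof.* The partial derivatives of the function that defines $\mathcal P^h$ are $(h_k-H_k)/\tilde s_k$ for $k<n$, and $(h_n-H_n)/\tilde s_n-1/\mu$ for $k=n$. □

The next proposition is the universality property. Its proof is in Section 3.2.

**Proposition 2.2.** *For every recursively enumerable set $W$ of positive integers there is a number $n_W$ with the following property. For all $n\ge n_W$, all $0<\tau<\frac12$ and all $d\ge0$, there are a target $U$ with coefficients in $\mathbb K$ and positive integers $\alpha,\beta$ such that*
$$W=\{\beta h_1-\alpha h_2:\ \mathcal P^h\cap U\ne\emptyset\}.$$
*Moreover, there are affine functions $u,v$ with coefficients in $\mathbb K$ such that, for each positive integer $e$, the target*
$$U_e=\{x\in U:\ |v(x)-e\,u(x)|<\tfrac12u(x)\}$$
*is reachable if and only if $e\in W$.*

For example, in high dimension there is a single polyhedron that the central path can enter only when $\beta h_1-\alpha h_2$ is prime, and every prime occurs in this way.

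**Corollary 2.3.** *There is an absolute constant $n_0$ such that the following holds for every fixed $n\ge n_0$ and all fixed algebraic $0<\tau<\frac12$ and $d\ge0$. No algorithm decides whether a given target with coefficients in $\mathbb K$ is reachable. No computable function of the encoding length of $U$ bounds $N(U)$ for all reachable targets $U$ with coefficients in $\mathbb K$.*

*Proof.* Take $n_0=n_W$ for a set $W$ that is recursively enumerable but not recursive. Since $U$, $u$ and $v$ are fixed, the map $e\mapsto U_e$ is computable, and the first claim follows. For a given $h$, Proposition 2.1 and Tarski's decision procedure for the reals tell whether $\mathcal P^h$ meets a given target. A computable bound on $N(U)$ would therefore reduce reachability to a finite search. □

A budget on the number of inequalities makes the problem decidable, but it remains hard in a dimension that we can name. See Section 3.3 for the proof.

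**Proposition 2.4.** *Fix $n\ge60$ and rational $0<\tau<\frac12$ and $d\ge0$. Given a rational target $U$ and an integer $N_0$ in binary, it is NP-complete to decide whether $U$ is reachable with $N\le N_0$.*

Our last proposition, proved in Section 3.4, shows that four features of the problem are each needed for undecidability.

**Proposition 2.5.** *Let $\tau$, $d$ and $U$ be rational; they and $n$ may all be part of the input. Reachability is decidable after any one of the following changes.*

1. *The cube is not squashed, that is, $\tau=0$.*
2. *The $h_k$ may be arbitrary nonnegative real numbers.*
3. *The $2n$ facet inequalities may be repeated as well.*
4. *The closure of $U$ is required to lie in the interior of $\mathcal C$.*

**Remark 2.6.** Corollary 2.3 covers the case $d=0$, in which every redundant constraint touches the cube. It also covers the parameters of [18], namely $\tau=\frac n{2(n+1)}$, $d_k=\tau^{-(n-k)/2}$ for $k<n$, and $d_n=0$. For these, $\mathbb K=\mathbb Q(\sqrt\tau)$.

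**Remark 2.7.** The results concern the exact central path, and they give no lower bound on the number of iterations of an interior point method. We have not computed $n_0$, and we do not know the least dimension in which reachability is undecidable.

## 3 Proofs of Propositions 2.2, 2.4, and 2.5

### 3.1 Preliminary Lemmas and the Main Theorem

Let $m=\lfloor n/2\rfloor$. For $i=1,\dots,m$, we call the pair $(x_{2i-1},x_{2i})$ the $i$-th *block*. We work near a point $\hat x\in\mathbb K^n$ on the boundary of $\mathcal C$ that satisfies
$$\tau<\hat x_k<\tfrac12\ \ \text{ for odd }k,\qquad \hat x_{2i}=1-\tau\hat x_{2i-1},\qquad \frac{\tau(d_{2i-1}+\hat x_{2i-1})}{d_{2i}+\hat x_{2i}}=\frac{\alpha_i}{\beta_i}, \tag{2}$$
where $\alpha_i,\beta_i$ are coprime positive integers. Such a point exists. After substituting for $\hat x_{2i}$, the quotient in (2) is a positive, continuous and strictly increasing function of $\hat x_{2i-1}$, so it takes rational values. Each such value determines $\hat x_{2i-1}$ through a linear equation over $\mathbb K$.

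At $\hat x$ the slacks $\bar s_{2i}$ vanish and all the other slacks are positive. For odd $k$ we have $s_k<\bar s_k$ at $\hat x$.

We write $\rho=\|x-\hat x\|_\infty$. In the three lemmas below, the constants in $O(\cdot)$ and the meaning of "sufficiently small" depend only on $n,\tau,d$ and $\hat x$. Put
$$t_i=\bar s_{2i},\qquad M_i=H_{2i-1}+H_{2i},\qquad J_i=\beta_iH_{2i-1}-\alpha_iH_{2i}.$$
The first lemma expresses $M_i$ and $J_i$ in suitable coordinates.

**Lemma 3.1.** *For $i=1,\dots,m$ there are a constant $D_i>0$, functions $\Phi_i,\Psi_i$ analytic near $\hat x$, and affine functions $z_i,\lambda_i$ over $\mathbb K$ that vanish at $\hat x$, with the following properties.*

1. *At interior points of $\mathcal C$ near $\hat x$,*
$$M_i=\frac{D_i}{t_i}+\Phi_i,\qquad z_i=t_i\,(J_i+\Psi_i),\qquad \Psi_i=\lambda_i+O(\rho^2). \tag{3}$$
2. *The functions $t_i,z_i$, together with $x_n-\hat x_n$ if $n$ is odd, form an affine coordinate system with origin $\hat x$.*
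3. *For $i<m$, the function $\lambda_i$ involves only the coordinates $t_l,z_l$ with $|l-i|\le1$, and its coefficient of $z_{i+1}$ is nonzero.*

*Proof.* Separating the singular terms in (1) gives
$$H_{2i-1}=\frac{\tau\tilde s_{2i-1}}{t_i}+E_{2i-1},\qquad H_{2i}=\frac{\tilde s_{2i}}{t_i}+E_{2i},$$
where
$$E_{2i-1}=\tilde s_{2i-1}\left(\frac1{\bar s_{2i-1}}-\frac1{s_{2i-1}}+\frac\tau{s_{2i}}\right),\qquad E_{2i}=\tilde s_{2i}\left(-\frac1{s_{2i}}+\frac\tau{s_{2i+1}}+\frac\tau{\bar s_{2i+1}}\right).$$
As before, terms with index $n+1$ are omitted. These are rational functions over $\mathbb K$ that are regular at $\hat x$.

Let $D_i=1+d_{2i}+\tau d_{2i-1}$. Then $\tau\tilde s_{2i-1}+\tilde s_{2i}=D_i-t_i$, so the first identity in (3) holds with $\Phi_i=E_{2i-1}+E_{2i}-1$. Let $\gamma_i$ be the value of $\beta_iE_{2i-1}-\alpha_iE_{2i}$ at $\hat x$, and set
$$\Psi_i=\gamma_i-\beta_iE_{2i-1}+\alpha_iE_{2i},\qquad z_i=\beta_i\tau\tilde s_{2i-1}-\alpha_i\tilde s_{2i}+\gamma_it_i .$$
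Then $J_i=z_i/t_i-\Psi_i$, which is the second identity. The function $\Psi_i$ vanishes at $\hat x$, and we let $\lambda_i$ be its linearization there. This proves item 1.

By (2), $z_i$ vanishes at $\hat x$. Eliminating $\tilde s_{2i}$ therefore gives
$$z_i=(\alpha_i+\beta_i)\,\tau\,(x_{2i-1}-\hat x_{2i-1})+(\alpha_i+\gamma_i)\,t_i. \tag{4}$$
Hence $t_i,z_i$ are affine coordinates for the $i$-th block, which proves item 2.

Finally, $\Psi_i$ depends only on $x_{2i-2},\dots,x_{2i+1}$. For $i<m$, we have at $\hat x$
$$\frac{\partial\Psi_i}{\partial x_{2i+1}}=\alpha_i\tau\tilde s_{2i}\left(\frac1{\bar s_{2i+1}^2}-\frac1{s_{2i+1}^2}\right)\ne0.$$
Item 3 now follows from (4), applied to block $i+1$. □

The next lemma shows that, on central paths near $\hat x$, the integers $J_i$ can be prescribed exactly and the slacks $t_i$ approximately.

**Lemma 3.2.** *Let $r>0$ be sufficiently small. For $i=1,\dots,m$, let the integer $\nu_i$ and the real number $\theta_i>0$ satisfy $\theta_i(1+|\nu_i|)\le r$. Then there are a repetition-vector $h$ with $N=O(\max_i\theta_i^{-1})$ and a point $x\in\mathcal P^h$ such that*
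$$\rho=O(r),\qquad J_i=\nu_i,\qquad t_i=\theta_i+O(\theta_i^2),\qquad z_i=\theta_i\nu_i+O(r^2).$$
*If $n$ is odd, then also $x_n=\hat x_n$.*

*Proof.* Since $\alpha_i$ and $\beta_i$ are coprime, the equation $\beta_ip_{2i-1}-\alpha_ip_{2i}=\nu_i$ has an integer solution. Adding a multiple of $(\alpha_i,\beta_i)$, we may assume that $\sigma_i=p_{2i-1}+p_{2i}$ satisfies $\sigma_i=D_i/\theta_i+O(1)$. Then $\sigma_i>0$, and both $1/\sigma_i$ and $\nu_i/\sigma_i$ are $O(r)$. In particular, the integers
$$p_{2i-1}=\frac{\alpha_i\sigma_i+\nu_i}{\alpha_i+\beta_i},\qquad p_{2i}=\frac{\beta_i\sigma_i-\nu_i}{\alpha_i+\beta_i}$$
are positive.

Consider the map $\Theta$ with components
$$\frac{t_i}{D_i+t_i\Phi_i},\qquad \frac{z_i-t_i\Psi_i}{D_i+t_i\Phi_i},\qquad i=1,\dots,m,$$
and with the further component $x_n-\hat x_n$ if $n$ is odd. By (3), the displayed components equal $1/M_i$ and $J_i/M_i$ at interior points of $\mathcal C$. The map $\Theta$ is analytic near $\hat x$ and vanishes at $\hat x$. The linear parts of the displayed components are $t_i/D_i$ and $z_i/D_i$, so the derivative of $\Theta$ at $\hat x$ is invertible.

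By the inverse function theorem, there is a point $x$ with $\rho=O(r)$ at which these components are $1/\sigma_i$ and $\nu_i/\sigma_i$, and at which $x_n=\hat x_n$ if $n$ is odd. At this point $t_i=(D_i+t_i\Phi_i)/\sigma_i>0$. The other slacks are positive because $\rho$ is small, so $x$ is an interior point of $\mathcal C$. It satisfies $M_i=\sigma_i$ and $J_i=\nu_i$, that is, $H_k(x)=p_k$ for all $k\le 2m$.

Put $h_k=p_k$ for $k<n$. If $n$ is even, put $h_n=p_n+1$. If $n$ is odd, then $H_n(x)<0$ because $x_n<\frac12$, and we put $h_n=1$. Proposition 2.1 gives $x\in\mathcal P^h$, and clearly $N=O(\max_i\theta_i^{-1})$.

By (3), $D_i/t_i=\sigma_i-\Phi_i=D_i/\theta_i+O(1)$, so $t_i=\theta_i+O(\theta_i^2)$. Consequently,
$$z_i=t_i(\nu_i+O(r))=\theta_i\nu_i+O(\theta_i^2|\nu_i|+\theta_ir)=\theta_i\nu_i+O(r^2).\qquad\square$$

We now use every second block to control the term $\lambda_i$ of the block before it. Suppose that $n\ge4G$. For $g=1,\dots,G$, the blocks $2g-1$ and $2g$ form the $g$-th *gate*. We attach to it the affine functions
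$$u_g=t_{2g-1},\qquad v_g=z_{2g-1},\qquad w_g=\lambda_{2g-1}$$
of $x$, and the integer linear form
$$I_g(h)=\beta_{2g-1}h_{4g-3}-\alpha_{2g-1}h_{4g-2}.$$

**Lemma 3.3.** *The gates have the following two properties.*

1. *If $x\in\mathcal P^h$ and $\rho$ is sufficiently small, then $u_g>0$ and*
$$v_g=u_g\left(I_g(h)+w_g+O(\rho^2)\right). \tag{5}$$
2. *Let $r>0$ be sufficiently small. For each gate, let the integer $\nu_g$ and the real numbers $\theta_g>0$ and $\eta_g$ satisfy $\theta_g(1+|\nu_g|)\le r$ and $|\eta_g|\le r$. Then there are a repetition-vector $h$ with $N=O(r^{-2}+\max_g\theta_g^{-1})$ and a point $x\in\mathcal P^h$ such that*
$$\rho=O(r),\qquad I_g(h)=\nu_g,\qquad u_g=\theta_g+O(\theta_g^2),\qquad w_g=\eta_g+O(r^2).$$

*Proof.* Since $4g-2<n$, Proposition 2.1 gives $J_{2g-1}=I_g(h)$ on $\mathcal P^h$. Item 1 then follows from (3).

For item 2, we first define an auxiliary point $x^*$ through its coordinates $t_i^*,z_i^*$.

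- In the first block of gate $g$, put $t^*_{2g-1}=\theta_g$ and $z^*_{2g-1}=\theta_g\nu_g$.
- In every other block, put $t_i^*=r^2$.
- Put $z_i^*=0$ for $i>2G$, and put $x_n^*=\hat x_n$ if $n$ is odd.
- For $g=1,\dots,G$ in turn, choose $z^*_{2g}$ so that $\lambda_{2g-1}(x^*)=\eta_g$.

By item 3 of Lemma 3.1, the last step solves a fixed nonsingular triangular system. Hence all the $t_i^*$ and $z_i^*$ are $O(r)$.

Apply Lemma 3.2, with $r$ replaced by a constant multiple of $r$. In the first block of gate $g$ use the data $\theta_g$ and $\nu_g$. In every other block $i$ use the data $r^2$ and $\lfloor z_i^*/r^2\rfloor$. The resulting point $x$ has $t_i=t_i^*+O(r^2)$ and $z_i=z_i^*+O(r^2)$ for all $i$. Thus $x=x^*+O(r^2)$, and $w_g=\eta_g+O(r^2)$. The other claims are read off from Lemma 3.2. □

Relation (5) can be used in two ways. First, it says that $v_g/u_g$ is nearly an integer. Second, if that integer is zero, then $v_g$ is nearly the product $u_gw_g$. The main theorem combines the two uses.

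Let $\mathcal Q$ be a finite set of quadratic forms with integer coefficients in the unknowns $a_0,\dots,a_\ell$. Let $q$ be the number of distinct monomials that occur in them, where $a_0^2$ is always counted. Put
$$S=\{a\in\mathbb Z_{>0}^{\ell+1}:\ a_0=1,\ Q(a)=0\text{ for all }Q\in\mathcal Q\}.$$
We use $G=\ell+q+3$ gates and rename them as follows:

- a *counter* $j$ for each unknown $a_j$;
- a *multiplier* $jk$, with $j\le k$, for each of the $q$ monomials $a_ja_k$;
- two *gauges*, called $\mathrm{sq}$ and $\mathrm{cu}$.

The gates may be placed in any order.

**Theorem 3.4.** *Let $n\ge4(\ell+q+3)$, $0<\tau<\frac12$ and $d\ge0$. There are a target $U$ with coefficients in $\mathbb K$ and an integer $C$ such that the following hold.*

1. *If $x\in\mathcal P^h\cap U$, then $(I_0(h),\dots,I_\ell(h))\in S$, and $|v_j-I_j(h)u_j|<\frac12u_j$ for every counter $j$.*
2. *For every $a\in S$ there is a repetition-vector $h$ such that $\mathcal P^h$ meets $U$, $I_j(h)=a_j$ for every counter $j$, and $N\le C\|a\|_\infty^4$.*

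*Proof.* For a form $Q=\sum c_{jk}a_ja_k$, let $\widehat Q$ be the affine function $\sum c_{jk}v_{jk}$ of $x$. For a large integer $L$ and a small rational $\varepsilon>0$, we define $U$ by the following conditions.

- **(U1)** $\|x-\hat x\|_\infty<L\,u_{\rm sq}$ and $u_{\rm sq}<\varepsilon$.
- **(U2)** $|v_g|<\frac12u_g$ for each multiplier and gauge $g$; $\ v_j>\frac12u_j$ for each counter $j$; and $v_0<\frac32u_0$.
- **(U3)** $w_{\rm sq}$ and $w_{\rm cu}$ lie strictly between $\frac12u_{\rm sq}$ and $2u_{\rm sq}$, and $\frac12v_{\rm sq}<u_{\rm cu}<2v_{\rm sq}$.
- **(U4)** $|u_{jk}-v_j|<L\,v_{\rm sq}$ and $|w_{jk}-v_k|<L\,v_{\rm sq}$ for each multiplier $jk$.
- **(U5)** $|u_j-u_0|<L\,v_{00}$ for each counter $j$.
- **(U6)** $v_{\rm cu}<\varepsilon\,v_{00}$.
- **(U7)** $|\widehat Q|<\frac12v_{00}$ for each $Q\in\mathcal Q$.

Each condition amounts to finitely many strict linear inequalities over $\mathbb K$.

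We prove two statements. For every $L$, item 1 holds once $\varepsilon$ is small enough. For a suitable $L$, item 2 holds for every $\varepsilon$. The theorem follows by fixing first $L$ and then $\varepsilon$.

*Item 1.* In this part, the constants in $O(\cdot)$ may also depend on $\mathcal Q$ and $L$, but not on $\varepsilon$, $x$ or $h$. Let $x\in\mathcal P^h\cap U$, and write $R=u_{\rm sq}$ and $\omega=u_0$. By (U1), $R<\varepsilon$ and $\rho=O(R)$. Hence (5) applies, and all the $u_g,v_g,w_g$ are $O(R)$. In particular,
$$v_g/u_g=I_g(h)+O(R). \tag{6}$$
For small $\varepsilon$, the error in (6) is less than $\frac12$ in absolute value, which proves the second claim of item 1. By (U2), it also follows that $I_g(h)=0$ for the multipliers and gauges, that the integers $a_j=I_j(h)$ are positive, and that $a_0=1$.

For the gauges, (5) now reads $v_g=u_g(w_g+O(R^2))$. Together with (U3), this gives, for small $\varepsilon$,
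$$\tfrac13R^2<v_{\rm sq}<3R^2,\qquad v_{\rm cu}>\tfrac16R^2\cdot\tfrac13R=\tfrac1{18}R^3.$$
For the multipliers, (5) and (U4) then give
$$v_{jk}=\big(v_j+O(R^2)\big)\big(v_k+O(R^2)\big)=v_jv_k+O(R^3). \tag{7}$$
Since $0<v_0<\frac32\omega$, condition (U6) yields $\frac1{18}R^3<\varepsilon\left(\frac94\omega^2+O(R^3)\right)$. For small $\varepsilon$, we conclude that
$$R^3=O(\varepsilon\omega^2). \tag{8}$$
Thus the error in (7) is small compared with $\omega^2$, however large the integers $a_j$ are.

By (7) and (8), $v_{00}=O(\omega^2)$, so (U5) gives $u_j=\omega+O(\omega^2)$. Since $\omega=O(R)$, we have $u_j\ge\omega/2$ for small $\varepsilon$. From (6) and $v_j=O(R)$ we get $u_ja_j=O(R)$, and hence $\omega a_j=O(R)$. Using (6) once more,
$$v_j=\big(\omega+O(\omega^2)\big)\big(a_j+O(R)\big)=\omega a_j+O(\omega R).$$
Substituting this into (7) and applying (8), we obtain
$$v_{jk}=\omega^2a_ja_k+O(R^3)=\omega^2\big(a_ja_k+O(\varepsilon)\big).$$
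Condition (U7) now says that $|Q(a)|<\frac12+O(\varepsilon)$ for each $Q\in\mathcal Q$. As $Q(a)$ is an integer, it is zero when $\varepsilon$ is small. Hence $a\in S$.

*Item 2.* Let $a\in S$ and $A=\|a\|_\infty$. For a small $\kappa>0$, put
$$\omega=\kappa A^{-3},\qquad R=A\omega,\qquad\text{so that}\qquad R^2\le\omega\le R\le\kappa,\qquad R^3=\kappa\omega^2.$$
In this part, the constants in $O(\cdot)$ may depend on $\mathcal Q$, but not on $a$, $\kappa$, $L$ or $\varepsilon$. Apply item 2 of Lemma 3.3 with $r=2R$ and the following data.

| gate $g$ | $\nu_g$ | $\theta_g$ | $\eta_g$ |
|---|---|---|---|
| counter $j$ | $a_j$ | $\omega$ | $0$ |
| multiplier $jk$ | $0$ | $a_j\omega$ | $a_k\omega$ |
| $\rm sq$ | $0$ | $R$ | $R$ |
| $\rm cu$ | $0$ | $R^2$ | $R$ |

We obtain a vector $h$ with $I_j(h)=a_j$ and $N=O(R^{-2})=O(\kappa^{-2}A^4)$, and a point $x\in\mathcal P^h$ with $\rho=O(R)$. By (5), this point satisfies $v_g=u_g(\nu_g+\eta_g+O(R^2))$ for every gate. For the counters and multipliers we therefore have
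$$u_j=\omega+O(\omega^2),\qquad v_j=a_j\omega+O(R^2),$$
$$u_{jk}=a_j\omega+O(R^2),\qquad w_{jk}=a_k\omega+O(R^2),$$
$$v_{jk}=a_ja_k\omega^2+O(R^3)=\omega^2\big(a_ja_k+O(\kappa)\big).$$
For the gauges, $u_{\rm sq}$, $w_{\rm sq}$ and $w_{\rm cu}$ are of the form $R(1+O(\kappa))$, while $v_{\rm sq}$ and $u_{\rm cu}$ are of the form $R^2(1+O(\kappa))$. Finally, $v_{\rm cu}=O(R^3)=O(\kappa\omega^2)$.

These estimates provide an integer $L$, independent of $a$, for which (U4), (U5) and the first inequality of (U1) hold whenever $\kappa$ is small. Condition (U3) also holds for small $\kappa$. So does (U2), because $v_g/u_g=\nu_g+O(\kappa)$. So does (U7), because $\widehat Q=\omega^2(Q(a)+O(\kappa))=O(\kappa\omega^2)$.

Given $\varepsilon$, condition (U6) and the second inequality of (U1) hold once $\kappa$ is small compared with $\varepsilon$. None of these restrictions on $\kappa$ depends on $a$. Fixing $\kappa$ gives $x\in U$ and $N\le CA^4$ for a constant $C$. □

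### 3.2 Proof of Proposition 2.2

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [5, 15]. It provides a polynomial $F$ with integer coefficients such that $W$ is the set of positive integers $e$ for which $F(e,y_1,\dots,y_b)=0$ has a solution in positive integers.

The reduction to quadratic equations is standard. Write the equation as $F^+=F^-$, where both sides are nonzero polynomials with nonnegative integer coefficients. Each side can be computed from $a_0=1$, $a_1=e$ and the $y$'s by additions and multiplications, and all intermediate results are positive. Introduce an unknown for each of the $y$'s and for each intermediate result. The steps of the computation and the final comparison become equations of the types
$$a_0a_i=a_0a_j+a_0a_k,\qquad a_0a_i=a_ja_k,\qquad a_0a_i=a_0a_j.$$
We thus obtain a set $\mathcal Q$ of quadratic forms with $W=\{a_1:\ a\in S\}$.

Put $n_W=4(\ell+q+3)$, which depends only on $W$. Apply Theorem 3.4 with counter $1$ placed first, so that $I_1(h)=\beta_1h_1-\alpha_1h_2$. The two items of the theorem give the first claim.

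For the second claim, take $u=u_1$ and $v=v_1$. At every point of $\mathcal P^h\cap U$ we have $|v-I_1(h)u|<\frac12u$. Such a point therefore lies in $U_e$ if and only if $I_1(h)=e$. □

### 3.3 Proof of Proposition 2.4

A vector $h$ with $N\le N_0$ has polynomial encoding length. By Proposition 2.1, the statement $\mathcal P^h\cap U\ne\emptyset$ is an existential sentence over the reals, with a fixed number of variables and with polynomials of bounded degree. Such sentences are decidable in polynomial time [20]. Hence the problem is in NP.

Manders and Adleman [14] proved that it is NP-complete to decide, given positive integers $e_1,e_2,e_3$ in binary, whether $e_1X^2+e_2Y=e_3$ has a solution in positive integers. Let $\mathcal Q$ consist of the two forms
$$a_0a_6-a_4^2\qquad\text{and}\qquad a_1a_6+a_2a_5-a_0a_3.$$
The equation is solvable if and only if some $a\in S$ has $(a_1,a_2,a_3)=(e_1,e_2,e_3)$. Every such $a$ satisfies $\|a\|_\infty=e_3$.

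Here $\ell=6$ and $q=6$, so Theorem 3.4 applies for $n\ge60$. It gives a fixed rational target $U$ and a fixed integer $C$. Add to $U$ the inequalities $|v_j-e_ju_j|<\frac12u_j$ for $j=1,2,3$, and put $N_0=Ce_3^4$. This takes polynomial time. As in Section 3.2, a point of $\mathcal P^h\cap U$ satisfies the added inequalities if and only if $I_j(h)=e_j$ for $j=1,2,3$.

If the equation has no solution, the new target is not reachable, by item 1 of the theorem. If it has a solution, the new target is reachable with $N\le N_0$, by item 2. □

### 3.4 Proof of Proposition 2.5

*Case 1:* Proposition 2.1 remains valid for $\tau=0$, where $H_k$ depends on $x_k$ alone. It is negative on $(0,\frac12)$ and increases from $0$ to $\infty$ on $[\frac12,1)$. For an integer $p\ge0$, let $\xi_k(p)$ be the solution of $H_k=p$. This is an algebraic number, it increases with $p$, and $1-\xi_k(p)\sim(1+d_k)/p$ as $p\to\infty$.

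Let $V$ be the projection of $U\cap(0,1)^n$ onto the first $n-1$ coordinates. It is an open polyhedron in the open unit cube. We must decide whether $V$ contains a point with coordinates $\xi_k(h_k)$. We do this by induction on the dimension, allowing real algebraic coefficients. The problem is trivial in dimension zero, and also when $V$ is empty, so assume that neither is the case.

Suppose first that the all-ones vector $\mathbf 1$ lies in the closure of $V$. Choose $y\in V$ and put $h_k=\lceil\Lambda(1+d_k)/(1-y_k)\rceil$. The corresponding point has the form $\mathbf 1+(y'-\mathbf 1)/\Lambda$, where $y'\to y$ as $\Lambda\to\infty$. Since $V$ is open and convex, this point lies in $V$ for large $\Lambda$, and the answer is yes.

Otherwise we can compute a $\delta>0$ such that every point of $V$ has a coordinate that is at most $1-\delta$. Only finitely many pairs $(k,p)$ satisfy $\xi_k(p)\le1-\delta$, and we can list them. Substituting $x_k=\xi_k(p)$ for each pair leaves finitely many problems of smaller dimension.

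*Case 2:* The question is whether some interior point of $\mathcal C$ lies in $U$ and satisfies $H_k\ge0$ for $k<n$. Tarski's procedure decides this.

*Case 3:* We show that $U$ is reachable exactly when it meets the interior of $\mathcal C$. This is a form of the familiar fact that every interior point lies on a weighted central path; see [16]. The condition is clearly necessary.

Conversely, choose a rational point $x\in U$ in the interior of $\mathcal C$. Put $y_n=2$, and $y_k=1+\tau(y_{k+1}+1)$ for $k=n-1,\dots,1$. Choose $\mu>0$ so that all the numbers $y_ks_k/\mu$ and $\bar s_k/\mu$ are integers. Use these as the multiplicities of $s_k\ge0$ and $\bar s_k\ge0$, and take $h=0$. The optimality conditions at $x$ for the parameter $\mu$ become $y_k-1=\tau(y_{k+1}+1)$ for $k<n$ and $y_n-1=1$, and these hold.

*Case 4:* The closure of $U$ is a compact subset of the interior of $\mathcal C$. Linear programming gives a positive lower bound for the slacks on it, and hence a computable upper bound for $H_1,\dots,H_{n-1}$. By Proposition 2.1, only finitely many choices of $h_1,\dots,h_{n-1}$ need to be considered, and Tarski's procedure tests each of them. □
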